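# Bisimilar Abstractions of Slowly Switched Cooperative Systems at Typical Offsets: From Incremental Stability to Hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite approximately bisimilar abstractions are usually derived from incremental stability, which excludes multistable systems. We show that monotonicity can take its place. We consider sampled cooperative differential equations with finitely many modes, an invariant box, a dwell time, and a constant offset added to the vector field. For smooth modes and almost every offset, there is an open set of initial states of full measure with the following property: on each compact subset, a long enough dwell time gives finite approximately bisimilar abstractions of every precision. For Lipschitz, totally ordered modes and a given initial state, the abstraction is an explicit hysteresis automaton. Outside a set of offsets of prescribed measure, its size and dwell time are $O(n\log(n/\delta))$ in dimension $n$ and precision $\delta$, when the number of modes, the sampling period, and bounds on the speeds and box sides are fixed. Its outputs can be read from a number of experiments independent of $n$, eight for an on/off input. Examples show that the size can be exponential in $n$ if the order is dropped, or if the dwell time is cut to a constant fraction of $n$.

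## I. INTRODUCTION

Symbolic control replaces a dynamical system by a finite abstraction and solves the control problem on the latter [2]. An abstraction is most useful when it is approximately bisimilar to the system. Controllers then transfer in both directions, for every specification, up to the precision of the relation.

The standard constructions of such abstractions for nonlinear systems assume incremental stability [3], [4]. Trajectories driven by the same input must forget their initial states. This rules out genetic switches, recurrent networks with several attractors, and hysteretic materials. Grid-based constructions also have a size exponential in the dimension.

Saoud, Makdesi, Maghenem, Girard and Arcak [1] proposed to obtain completeness from monotonicity instead. They enclose a monotone system between an upper and a lower abstraction, built from a model or from data. Their guarantee is one-sided in the outputs, so it concerns lower-closed specifications. Their precision is a margin in the dynamics, which does not bound the distance between trajectories over an infinite horizon. Their abstractions also use a full grid.

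This paper asks whether monotonicity gives an actual approximate bisimulation, and at what cost. We answer this for cooperative differential equations with an invariant box, under a dwell-time constraint and for typical values of a scalar offset.

1. For arbitrary smooth modes, almost every offset and almost every initial state, one dwell time gives finite bisimilar abstractions of every precision (Theorem 1). No stability or irreducibility is assumed.
2. For totally ordered Lipschitz modes and one initial state, we give an explicit abstraction whose transition graph depends only on the number of modes and the dwell time. For a fixed number of modes and most offsets, its size is nearly linear in $n$ and logarithmic in the inverse precision (Theorem 2). No Lipschitz constant enters the bound.
3. At every interior offset, exceptional or not, the same graph carries an upper and a lower abstraction in the spirit of [1] (Theorem 3). Both kinds of abstraction can be built from data (Section V).
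4. The size bound of Theorem 2 fails for two unordered modes. It also fails for two ordered modes with a dwell time of $4n/11$ samples (Theorem 5), so the dwell time in Theorem 2 is optimal in $n$ up to a logarithm.

The results concern sampled flows. They do not contain those of [1], which cover arbitrary monotone maps without a dwell time.

**Related work:** Dwell times are used in [4] to obtain bisimilar models when each mode is incrementally stable. Mode sequences replace grid cells in [5], again under incremental stability. Without stability, [6] obtains completeness up to a perturbation of the dynamics, on a grid. For monotone systems, [7] proves near-necessity of eventually periodic controls, [8] computes invariant sets on $N^n$ cells with $O(N^{n-1})$ storage, and [9] builds safety certificates from trajectories. None of [6]–[9] yields a bisimulation.

Several ideas come from elsewhere. Hirsch's generic convergence theorem [10], [11] is the qualitative ancestor of Theorem 1. Hysteresis in monotone input/output systems is studied in [12]. Sethna et al. [13] derived return-point memory from order preservation in the adiabatic limit, and the resulting transition graphs are studied in [14]. Our reduction of words is the classical Madelung, or rainflow, deletion rule [15]. Comparing a solution with a time-changed copy of itself goes back to Bénilan and Crandall [16]. Our contribution is to obtain finite bisimilar models at finite dwell times, with errors controlled over infinite horizons.

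Section II sets up the model, and Section III gives the behavioral relations. Sections IV and V construct the model-based and data-driven abstractions. Section VI contains the examples and lower bounds.

**Notation.** Vectors are ordered componentwise, $|\cdot|$ is the infinity norm, and $\mathbf 1=(1,\dots,1)$. Lebesgue measure is written $\operatorname{meas}$. A *run* of a word is a maximal block of equal letters, and $a^k$ is the letter $a$ repeated $k$ times. For a word $r=r_1\cdots r_j$ we put $r^{[K]}=r_1^K\cdots r_j^K$. Words of equal length are ordered letter by letter. A *sink* is an equilibrium with a Hurwitz Jacobian.

## II. Preliminaries

### A. Cooperative control systems

We consider

$$\Sigma:\quad \dot x=f_a(x)+\lambda\mathbf 1+d(t),\qquad a\in A=\{1,\dots,m\}.\tag{1}$$

Here $a$ is the mode, $\lambda$ is a constant *offset*, and $d$ is a measurable perturbation. A vector field $g$ is *cooperative* if $x\le y$ and $x_i=y_i$ imply $g_i(x)\le g_i(y)$.

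**Assumption 1.** Each $f_a:\mathbb R^n\to\mathbb R^n$ is Lipschitz and cooperative. There are a box $X=[\underline x,\overline x]$ with nonempty interior and $\varepsilon_0>0$ such that $f_a(\underline x)\ge\varepsilon_0\mathbf 1$ and $f_a(\overline x)\le-\varepsilon_0\mathbf 1$ for all $a$.

We set $\Lambda=[-\varepsilon_0,\varepsilon_0]$ and $W=\sum_i(\overline x_i-\underline x_i)$. We fix a bound $V\ge|f_a(x)+\lambda\mathbf 1|$ valid for all $a\in A$, $x\in X$ and $\lambda\in\Lambda$. Note that $V\ge\varepsilon_0$.

Let $\Phi_a^\lambda(t,x)$ be the flow of (1) for $d=0$. By the comparison principle (Lemma 2 in the Appendix), it is nondecreasing in $x$ and $\lambda$. It leaves $X$ invariant for $\lambda\in\Lambda$.

### B. Transition systems

Modes are held constant over sampling periods of length $\tau$. Given a *dwell time* of $K\ge1$ samples, a word over $A$ is *admissible* if every run except possibly the last has length at least $K$.

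For a given initial state, $x^\lambda(w)$ denotes the state reached under the word $w$ with $d=0$. By Lemma 2, every state $x$ reached under $w$ with $|d|\le h$ satisfies

$$x^{\lambda-h}(w)\le x\le x^{\lambda+h}(w).\tag{2}$$

**Definition 1.** An *abstraction* for the initial set $X^o\subseteq X$ consists of a finite set $Q$, an initialization map $X^o\to Q$, a partial transition map $Q\times A\to Q$, and an output map $H:Q\to\mathbb R^n$. The words readable from each initial state must be exactly the admissible ones. We write $q(x^o,w)$, or $q(w)$, for the state reached by reading $w$.

## III. Behavioral relationships

### A. Approximate bisimulation and refinement

**Definition 2.** An abstraction is *$(\delta,h)$-bisimilar* to $\Sigma$ at the offset $\lambda$ if $|x-H(q(x^o,w))|\le\delta$ for every $x^o\in X^o$, every admissible $w$, and every $x$ reached from $x^o$ under $w$ with $|d|\le h$.

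Equip the sampled system with a dwell-time counter, and relate each of its reachable states to $q(x^o,w)$, for every $x^o$ and $w$ that lead to it. Related states enable the same modes and have outputs within $\delta$. All their successors under a common mode are related again. Definition 2 therefore gives a $\delta$-approximate alternating bisimulation in the usual sense [2].

For a specification $\phi\subseteq(A\times\mathbb R^n)^\omega$, let $\phi_\delta$ contain the sequences that have the same modes as some element of $\phi$ and states within $\delta$ of it.

**Proposition 1.** *Consider a $(\delta,h)$-bisimilar abstraction and any specification $\phi$.*

*(i) A mode sequence enforcing $\phi$ on the abstraction enforces $\phi_\delta$ on $\Sigma$ for all $|d|\le h$.*

*(ii) If a feedback controller respecting the dwell time enforces $\phi$ on $\Sigma$, then some mode sequence enforces $\phi_\delta$ on the abstraction.*

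*Proof.* Item (i) is immediate from Definition 2. For (ii), take the mode sequence generated by the controller when $d=0$. ∎

### B. Comparison at different times

The comparison principle relates solutions at equal times. The next tool relates them at different times, at the price of a change of offset. Put

$$T(\varepsilon)=\frac{5W}{\varepsilon}\log\frac{8V}{\varepsilon}.$$

**Proposition 2.** *Let Assumption 1 hold. Fix a mode $a$, an interval $I\subseteq\Lambda$, a continuous nondecreasing map $\xi:I\to X$, and numbers $T>0$ and $0<h\le V$. Let $B$ be the set of $\mu\in I$ for which the speed of $t\mapsto\Phi_a^\mu(t,\xi(\mu))$ exceeds $h$ throughout $[0,T]$.*

*(i) $\operatorname{meas}B\le (2W/T)\log(2V/h)$.*

*(ii) If $\mu\in I\setminus B$, $y\le\xi(\mu)\le y'$ and $s,t\ge T$, then $\Phi_a^{\mu-h}(s,y)\le\Phi_a^{\mu+h}(t,y')$.*

*(iii) If $\lambda<\lambda+\varepsilon$ lie in $\Lambda$, $y\le y'$ lie in $X$, and $s,t\ge T(\varepsilon)$, then $\Phi_a^\lambda(s,y)\le\Phi_a^{\lambda+\varepsilon}(t,y')$.*

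*Proof.* (i) Write $x^\mu(t)=\Phi_a^\mu(t,\xi(\mu))$ and $v_\mu=|\dot x^\mu|$. The set $B$ is relatively open. Let $\mu\in B$ be interior to $I$. The solution is not an equilibrium, so $v_\mu$ is positive at all times. It is also Lipschitz. Define $G_\mu(t)=\int_0^t ds/v_\mu(s)$.

For small $\nu>0$, let $\theta_\pm$ solve $\dot\theta=1\pm\nu/v_\mu(\theta)$ with $\theta(0)=0$. For fixed $t$ we have $\theta_\pm(t)=t\pm\nu G_\mu(t)+o(\nu)$. The curves $y=x^\mu\circ\theta_\pm$ satisfy

$$\dot y=\Big(1\pm\frac{\nu}{v_\mu(\theta_\pm)}\Big)\big(f_a(y)+\mu\mathbf 1\big)\le f_a(y)+(\mu+\nu)\mathbf 1,$$

and $y(0)\le\xi(\mu+\nu)$. Lemma 2 gives, for both signs,

$$x^{\mu+\nu}(t)\ge x^\mu(t)\pm\nu G_\mu(t)\dot x^\mu(t)+o(\nu).$$

Choose the favorable sign in each coordinate. The nondecreasing function $\mu\mapsto\sum_ix_i^\mu(t)$ then has lower right derivative at least $G_\mu(t)v_\mu(t)$. Its total increase is at most $W$, so

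$$\int_BG_\mu(t)v_\mu(t)\,d\mu\le W\qquad\text{for every }t.\tag{3}$$

For $\mu\in B$ we have $G_\mu(T)\le T/h$ and $G_\mu(T/2)\ge T/(2V)$. Also $1/(G_\mu v_\mu)$ is the time derivative of $\log G_\mu$. The Cauchy–Schwarz inequality yields

$$\frac{T^2}{4}\le\int_{T/2}^TG_\mu v_\mu\,dt\int_{T/2}^T\frac{dt}{G_\mu v_\mu}\le\log\frac{2V}{h}\int_{T/2}^TG_\mu v_\mu\,dt.$$

Integrating over $B$ and using (3) proves (i).

(ii) There is $t^*\le T$ such that $z=x^\mu(t^*)$ satisfies

$$f_a(z)+(\mu-h)\mathbf 1\le0\le f_a(z)+(\mu+h)\mathbf 1.$$

We have $\Phi_a^{\mu-h}(t^*,y)\le z\le\Phi_a^{\mu+h}(t^*,y')$. Comparison with the constant curve $z$ shows that both inequalities persist after $t^*$.

(iii) Take $\xi\equiv y$, $I=[\lambda+\varepsilon/4,\lambda+3\varepsilon/4]$, $h=\varepsilon/4$ and $T=T(\varepsilon)$. By (i), $\operatorname{meas}B\le2\varepsilon/5<\operatorname{meas}I$. Apply (ii) to any $\mu\in I\setminus B$. ∎

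## IV. Complete Model-based Abstractions

### A. Arbitrary modes

We first assume no relation between the modes.

**Theorem 1.** *Let Assumption 1 hold, and let each $f_a$ be of class $C^{2n-1}$ near $X$. For almost every $\lambda\in\Lambda$, there is a relatively open set $O\subseteq X$ of full measure with the following property. For each compact $X^o\subseteq O$ there is $K_0$ such that, for every dwell time $K\ge K_0$ and every $\delta>0$, some abstraction is $(\delta,h)$-bisimilar to $\Sigma$ at $\lambda$ for some $h>0$.*

*Proof.* **Step 1: convergence to sinks.** Let $\pi_a^\lambda(x)=\limsup_{t\to\infty}\Phi_a^\lambda(t,x)$, taken coordinatewise. For a word $w$, let $\pi_w^\lambda$ apply these maps in the order of the letters. The maps $\pi_w^\lambda(x)$ take values in $X$, and they are Borel and nondecreasing in $(x,\lambda)$.

Call $(x,\lambda)$ *regular* if, for every word $w$ (possibly empty) and every mode $a$, the solution $\Phi_a^\lambda(\cdot,\pi_w^\lambda(x))$ converges to a sink. This is a Borel condition.

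Fix $x,w,a$. Let $z(\lambda)$ and $\underline z(\lambda)$ be the upper and lower limits of that solution. Proposition 2(iii) gives

$$z(\lambda)\le\underline z(\mu)\le z(\mu)\qquad\text{for }\lambda<\mu.$$

Thus $\underline z=z$ at every interior continuity point of the monotone map $z$. So, outside a countable set of offsets, the solution converges and $f_a(z(\lambda))+\lambda\mathbf 1=0$.

At almost every such offset $z$ is differentiable. Differentiating along the complement of the countable set gives

$$Df_a(z)\,z'=-\mathbf 1,\qquad z'\ge0.$$

The matrix $Df_a(z)$ has nonnegative off-diagonal entries. By the Perron–Frobenius theorem, its spectral abscissa $s$ is an eigenvalue with a nonzero left eigenvector $p\ge0$. Then $s\,p^\top z'=-p^\top\mathbf 1<0$, so $s<0$ and $z(\lambda)$ is a sink.

There are countably many words. Hence, for each $x$, the pair $(x,\lambda)$ is regular for almost every $\lambda$. By Fubini's theorem, for almost every $\lambda$ the set $O=\{x:(x,\lambda)\text{ is regular}\}$ has full measure. It is relatively open because basins of sinks are open and $A$ is finite.

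**Step 2: finitely many sinks.** Consider the function $(x,p)\mapsto-p^\top f_a(x)$, for $x$ near $X$ and $p$ in the hyperplane $p^\top\mathbf 1=1$. It is $C^{2n-1}$ on a manifold of dimension $2n-1$. By Sard's theorem [17], its critical values have measure zero.

Suppose that $z\in X$ satisfies $f_a(z)=-\lambda\mathbf 1$ and that $Df_a(z)$ has spectral abscissa zero. Choose $p\ge0$ with $p^\top\mathbf 1=1$ and $p^\top Df_a(z)=0$. Then $(z,p)$ is a critical point with value $\lambda$.

So, for almost every $\lambda$, all equilibria in $X$ with nonpositive spectral abscissa are sinks. They form a compact set of isolated points, and are therefore finite in number.

**Step 3: the abstraction.** Fix an offset $\lambda$ satisfying both steps, and drop it from $\pi$. For each $z\in O$, choose a closed ball $B_z$ centered at $z$ and contained in the basin of $\pi_a(z)$ under mode $a$, for every $a$.

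Let $Z\subseteq O$ consist of all points $\pi_w(x)$ with $x\in O$ and $w$ nonempty, together with finitely many points whose balls cover $X^o$. This set is finite and invariant under each $\pi_a$. Let $\rho$ be the least radius of its balls.

Write $F_{a,\mu}=\Phi_a^\mu(\tau,\cdot)$. Lemma 3 provides $C\ge1$, $\theta\in(0,1)$ and $h_0>0$ such that

$$\begin{aligned}|F_{a,\mu}^k(x)-F_{a,\lambda}^k(y)|&\le C\theta^k|x-y|+C|\mu-\lambda|,\\ |F_{a,\lambda}^k(y)-\pi_a(z)|&\le C\theta^k\end{aligned}\tag{4}$$

for all $z\in Z$, $a\in A$, $x,y\in B_z$, $k\ge0$ and $|\mu-\lambda|\le h_0$. Choose $K_0$ with $C\theta^{K_0}\le\min\{1/2,\rho/4\}$. It does not depend on $\delta$.

Given $K\ge K_0$ and $\delta$, set $\eta=\min\{\rho/8,\delta/(6C+2)\}$ and $h=\min\{h_0,\eta/C\}$. Choose $K'\ge K$ with $2C\theta^{K'}\le\eta$, and a finite $\eta$-net $N_z\subseteq B_z$ of each ball. The abstraction is as follows.

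- An initial point $x^o$ is assigned a state $(z,y)$ with $x^o\in B_z$, $y\in N_z$ and $|x^o-y|\le\eta$. Its output is $y$, and mode $a$ sends it to $(z,y,a,1)$.
- The other states are $(z,y,a,k)$ with $y\in N_z$ and $1\le k\le K'$. The output is $F_{a,\lambda}^k(y)$.
- Mode $a$ replaces $k$ by $\min\{k+1,K'\}$.
- If $k\ge K$, a mode $b\ne a$ leads to $(\pi_a(z),y',b,1)$, where $y'\in N_{\pi_a(z)}$ is within $\eta$ of $F_{a,\lambda}^k(y)$. Such a point exists by (4).

Let $\mu=\lambda\pm h$. We claim that at the start of each run, the state $x$ of the system with offset $\mu$ satisfies $x\in B_z$ and $|x-y|\le6\eta$. This holds initially. After $k'$ steps of the run, (4) bounds the distance from the abstract output by

$$6C\theta^{k'}\eta+Ch+2C\theta^{K'}\le6C\theta^{k'}\eta+2\eta\le\delta.$$

At a switch we have $k'\ge K$, so this distance is at most $5\eta$. The new state is thus within $6\eta$ of $y'$, and within $\rho/4+5\eta<\rho$ of $\pi_a(z)$. The claim follows by induction, and (2) completes the proof. ∎

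Theorem 1 gives no bound on the size or the dwell time. We next obtain both.

### B. Ordered modes and the hysteresis automaton

**Assumption 2.** The modes satisfy $f_1\le f_2\le\dots\le f_m$, and $X^o=\{x^o\}$.

The order holds when the modes are the levels of a scalar input that enters monotonically. Under this assumption, $x^\lambda(w)$ is also nondecreasing in $w$.

Consider words whose adjacent letters are distinct. A factor $r_i\cdots r_l$ with $l\ge i+2$ is *deletable* if all its letters lie between $r_i$ and $r_l$, endpoints included. Removing its interior keeps adjacent letters distinct, since necessarily $r_i\ne r_l$. It also preserves the first and last letters of the word.

A word is *reduced* if it has no deletable factor. We obtain $\operatorname{red}(r)$ by repeating such removals, in any fixed order, until the word is reduced.

Let $\mathcal P$ be the set of pairs $(r,a)$ where $r$ is reduced, possibly empty, and $a$ is not the last letter of $r$. Let $P$ be its cardinality. The *hysteresis automaton* has an initial state $q^o$ and the states $(r,a,k)$ with $(r,a)\in\mathcal P$ and $1\le k\le K$. Its transitions are

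$$\begin{aligned}q^o&\xrightarrow{a}(\emptyset,a,1),\\ (r,a,k)&\xrightarrow{a}(r,a,\min\{k+1,K\}),\\ (r,a,K)&\xrightarrow{b}(\operatorname{red}(ra),b,1)\qquad(b\ne a).\end{aligned}$$

It has $1+PK$ states. To $q=(r,a,k)$ we associate the *test word* $w_q=r^{[K]}a^k$ and the outputs

$$H^\mu(q)=x^\mu(w_q),\qquad H^\mu(q^o)=x^o.$$

**Lemma 1.** *(i) A reduced word has at most $2m-1$ letters, and $P\le m^24^m$. For $m=2$, $P=8$.*

*(ii) Let $w$ be admissible, with last run $a^{k'}$ and $q(w)=(r_1\cdots r_j,a,k)$. Then $k=\min\{k',K\}$. Moreover, there are words $w^-\le w\le w^+$, each of the form $r_1^{K_1}\cdots r_j^{K_j}a^{k'}$ with all $K_i\ge K$.*

*Proof.* (i) A reduced word alternates between rising and falling, since otherwise three consecutive letters form a deletable factor. Let $g_i=|r_{i+1}-r_i|$. The factor $r_i\cdots r_{i+3}$ is deletable if $g_{i+1}\le\min\{g_i,g_{i+2}\}$. Hence $g_{i+1}\le g_i$ forces $g_{i+2}<g_{i+1}$.

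The gaps therefore form a strictly increasing sequence followed by a strictly decreasing one, both in $\{1,\dots,m-1\}$. This bounds the length. The word is determined by its first letter, its first direction, and two subsets of $\{1,\dots,m-1\}$. So there are at most $2m4^{m-1}$ nonempty reduced words, and

$$P\le m+2m(m-1)4^{m-1}\le m^24^m.$$

For $m=2$, the nonempty reduced words are $1,2,12,21,121,212$, which gives $P=2+6$.

(ii) The formula for $k$ is clear. Let $v$ be the completed part of the input. We maintain words $v^-\le v\le v^+$ whose runs have length at least $K$ and spell the stored word $r$. When a run is completed, append it to both words. When the interior of $r_i\cdots r_l$ is removed, overwrite the corresponding runs by $\max\{r_i,r_l\}$ in $v^+$ and by $\min\{r_i,r_l\}$ in $v^-$. This raises $v^+$, lowers $v^-$, and merges the overwritten runs into an adjacent run. Finally take $w^\pm=v^\pm a^{k'}$. ∎

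**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\delta\le W$ and $0<\beta<2\varepsilon_0$. Suppose that*

$$K\tau\ge\frac{8PW}{\beta}\log\frac{2V}{h},\qquad\text{where}\quad h=\frac{\beta\delta}{16(m+1)PKW}.\tag{5}$$

*Then, for all $\lambda\in\Lambda$ outside a set of measure at most $\beta$, the hysteresis automaton with output $H^\lambda$ is $(\delta,h)$-bisimilar to $\Sigma$ at $\lambda$.*

For fixed $m,\beta,\tau,V$ and $W=O(n)$, condition (5) holds with $K=O(n\log(n/\delta))$ when $\delta\le1/2$. The number of states has the same order.

*Proof.* Put $\kappa=(2m+2)h$, and note that $h\le V$. For $p=(r,a)\in\mathcal P$, let $j_p\le2m$ be the length of $ra$. Let $B_p$ be the set of Proposition 2 for the mode $a$, the interval $\Lambda$, the curve $\xi_p(\mu)=x^\mu(r^{[K]})$, and $T=K\tau$. Call $\lambda$ *good* if:

- (a) $\lambda\pm\kappa\in\Lambda$;
- (b) $\lambda\pm(j_p+1)h\notin B_p$ for all $p\in\mathcal P$;
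- (c) $|H^{\lambda+\kappa}(q)-H^{\lambda-\kappa}(q)|\le\delta$ for all states $q$.

**Most offsets are good.** Condition (a) fails on a set of measure $2\kappa$. By Proposition 2(i) and (5), condition (b) fails on a set of measure at most

$$2P\,\frac{2W}{K\tau}\log\frac{2V}{h}\le\frac\beta2.$$

For each $q\neq q^o$, the function $S(\mu)=\sum_iH_i^\mu(q)$ is nondecreasing on $\Lambda$, with total increase at most $W$. Hence the integral of $S(\lambda+\kappa)-S(\lambda-\kappa)$ over the offsets satisfying (a) is at most $2\kappa W$. By Markov's inequality, (c) fails for this $q$ on a set of measure at most $2\kappa W/\delta$. Conditions (a) and (c) together exclude a measure of at most

$$2\kappa+\frac{2\kappa WPK}{\delta}\le\frac{4\kappa WPK}{\delta}=\frac\beta2.$$

**Run lengths can be normalized.** Let $\lambda$ be good. Let $r=r_1\cdots r_j$ be empty or satisfy $(r_1\cdots r_{j-1},r_j)\in\mathcal P$. For $v=r_1^{K_1}\cdots r_j^{K_j}$ with all $K_i\ge K$, we claim that

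$$x^{\lambda+h}(v)\le x^{\lambda+(j+2)h}(r^{[K]}).\tag{6}$$

For $j=0$, both sides equal $x^o$. For $j\ge1$, put $p=(r_1\cdots r_{j-1},r_j)$ and $\mu=\lambda+(j+1)h$. Prefixes of reduced words are reduced, so the induction hypothesis applies. It shows that the state $y$ reached with offset $\lambda+h$ before the last run satisfies $y\le\xi_p(\mu)$.

We have $\mu\notin B_p$ and $\lambda+h\le\mu-h$. Proposition 2(ii) therefore gives

$$\Phi_{r_j}^{\lambda+h}(K_j\tau,y)\le\Phi_{r_j}^{\mu-h}(K_j\tau,y)\le\Phi_{r_j}^{\mu+h}\big(K\tau,\xi_p(\mu+h)\big),$$

which is (6). The same argument with $\mu=\lambda-(j+1)h$ gives $x^{\lambda-h}(v)\ge x^{\lambda-(j+2)h}(r^{[K]})$.

**Arbitrary admissible words.** Let $w$ be admissible and nonempty, with $q=q(w)$. Take $w^\pm$ from Lemma 1(ii). If the last run has length at least $K$, apply (6) to $w^+$. Otherwise apply (6) to the completed part of $w^+$, and use ordinary comparison on the last run. At most $2m$ runs are involved, so in both cases

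$$x^{\lambda+h}(w)\le x^{\lambda+h}(w^+)\le H^{\lambda+\kappa}(q).$$

In the same way, $x^{\lambda-h}(w)\ge H^{\lambda-\kappa}(q)$. By (2), every state reached under $w$ with $|d|\le h$ lies in the box $[H^{\lambda-\kappa}(q),H^{\lambda+\kappa}(q)]$. This box also contains $H^\lambda(q)$, and by (c) its diameter is at most $\delta$. ∎

Errors do not accumulate, because Lemma 1 removes all but $2m$ runs before any change of offset is made. In particular, at a good offset, every reachable state is within $\delta$ of a state reached with at most $2m-1$ switches.

**Remark 1.** Conditions (a)–(c) involve finitely many solutions over finite horizons, so they form an a posteriori certificate for a given offset. Exact integration is not needed for the outputs. If $L$ is a Lipschitz constant of the modes, an Euler polygon with step at most $h/(LV)$ solves (1) with $|d|\le h$. It therefore lies in the same box as $H^\lambda(q)$. For fixed $m$, the abstraction can thus be computed with a number of vector field evaluations polynomial in $W,V,L,1/\beta,1/\delta,\tau$ and $1/\tau$.

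### C. Complete pairs at every offset

At exceptional offsets a one-sided guarantee remains. Its dwell time does not depend on $m$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\varepsilon>0$ with $\lambda\pm2\varepsilon\in\Lambda$, and let $K\tau\ge T(\varepsilon)$. For every admissible $w$, with $q=q(w)$,*

$$x^{\lambda-2\varepsilon}(w)\le H^{\lambda-\varepsilon}(q)\le x^\lambda(w)\le H^{\lambda+\varepsilon}(q)\le x^{\lambda+2\varepsilon}(w).\tag{7}$$

*Proof.* Let $\mu,\mu+\varepsilon\in\Lambda$. The words $w^\pm$ and $w_q$ have the same sequence of run letters. Corresponding runs either both have length at least $K$, or have equal length. Apply Proposition 2(iii) in the first case and ordinary comparison in the second. Induction over the runs gives

$$x^\mu(w)\le x^\mu(w^+)\le H^{\mu+\varepsilon}(q),\qquad H^\mu(q)\le x^{\mu+\varepsilon}(w^-)\le x^{\mu+\varepsilon}(w).$$

The four inequalities in (7) are instances of these two. ∎

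Consider a specification that is lower closed in the state and arbitrary in the modes, and take $d=0$. By (7), a controller for the upper abstraction $H^{\lambda+\varepsilon}$ works for $\Sigma$. If the lower abstraction $H^{\lambda-\varepsilon}$ has no controller, neither does $\Sigma$. If the problem is solvable at the offset $\lambda+2\varepsilon$, it is solvable on the upper abstraction. These are the completeness properties sought in [1].

## V. Complete Data-Driven Abstractions

### A. Bisimilar abstractions from experiments

The graph of the hysteresis automaton does not depend on the dynamics. Only its outputs have to be measured.

**Corollary 1.** *In the setting of Theorem 2, let $\lambda$ lie outside the exceptional set. Apply the $P$ words $r^{[K]}a^K$, $(r,a)\in\mathcal P$, to the plant from $x^o$ with $|d|\le h$. Record the states with errors at most $\nu$. The recorded values define a $(\delta+\nu,h)$-bisimilar abstraction.*

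*Proof.* Every test word $w_q$ is a prefix of one of these words, and $q(w_q)=q$. The state reached under $w_q$ lies in the box of diameter at most $\delta$ found in the proof of Theorem 2. So does every state reached under an admissible word leading to $q$. ∎

Each experiment has at most $2mK$ samples. Apart from the structural assumptions, only the bounds $W$ and $V$ need to be known.

### B. Complete pairs from one-step samples

Suppose now that the sampled maps $F_{a,\lambda}$ can be evaluated at chosen points, and that a Lipschitz constant $L>0$ of the modes is known. Put

$$c=\frac{1-e^{-L\tau}}{L},\qquad\varepsilon'=e^{-L\tau}\varepsilon.$$

Define $\widehat H^\pm(q)$ by iterating $y\mapsto F_{a,\lambda}(y)\pm c\varepsilon\mathbf 1$ along $w_q$, starting from $x^o$. Prefixes of test words are test words, so this takes $2PK$ samples.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\varepsilon>0$ with $\lambda\pm2\varepsilon\in\Lambda$, and let $K\tau\ge T(\varepsilon')$. Then (7) holds with $\widehat H^\pm$ in place of $H^{\lambda\pm\varepsilon}$.*

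*Proof.* Let $x(t)$ be a solution with offset $\lambda$, and let $\mu\ge0$. If $\dot s=\mu-Ls$ and $s(0)=0$, then $x+s\mathbf 1$ is a subsolution for the offset $\lambda+\mu$. If instead $\dot s=\mu+Ls$, it is a supersolution. Hence

$$c\mu\mathbf 1\le F_{a,\lambda+\mu}-F_{a,\lambda}\le ce^{L\tau}\mu\mathbf 1.$$

It follows that $F_{a,\lambda+\varepsilon'}\le F_{a,\lambda}+c\varepsilon\mathbf 1\le F_{a,\lambda+\varepsilon}$. By monotonicity, $H^{\lambda+\varepsilon'}\le\widehat H^+\le H^{\lambda+\varepsilon}$. Symmetrically, $H^{\lambda-\varepsilon}\le\widehat H^-\le H^{\lambda-\varepsilon'}$. Since $T(\varepsilon')\ge T(\varepsilon)$, Theorem 3 applies with both $\varepsilon'$ and $\varepsilon$, and the result follows. ∎

## VI. Examples

### A. A multistable network

Consider

$$\dot x_i=-x_i+s_i\Big(\sum_jc_{ij}x_j+b_iu\Big)+\lambda,$$

where $c_{ij},b_i\ge0$, each $s_i:\mathbb R\to[0,1]$ is Lipschitz and nondecreasing, and $u$ takes $m$ values. Assumption 1 holds with $X=[-\varepsilon_0,1+\varepsilon_0]^n$, $W=(1+2\varepsilon_0)n$ and $V=1+2\varepsilon_0$. The modes are ordered.

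The gains are arbitrary, and a mode may have $2^n$ sinks. Nevertheless, for an on/off input, a given initial state and most offsets, eight experiments identify a bisimilar model with $O(n\log(n/\delta))$ states under the dwell time (5).

### B. Exceptional offsets and fast switching

Let $g:\mathbb R\to\mathbb R$ be smooth and Lipschitz, with $g(x)=x$ on $[-2,2]$ and $g(\pm4)=\mp2$. Take $X=[-4,4]$ and $\varepsilon_0=\tau=1/4$.

For the single mode $g$, with $x^o=0$ and $\lambda=0$, the perturbations $d=\pm h$ drive the state to opposite sides of $[-2,2]$. No $(\delta,h)$-bisimilar abstraction exists with $\delta<1/2$ and $h>0$. Exceptional pairs $(x^o,\lambda)$ thus cannot be avoided.

Now take the two modes $g\pm1$ with $K=1$. For any $\lambda\in\Lambda$ and $|x^o|\le1/2$, always choosing the mode that pushes toward zero keeps $|x|\le1/2$. Under the same word, a small perturbation $d=h$ causes a deviation $h(e^t-1)$, until this deviation exceeds $1$ at a sampling time. Again no $(\delta,h)$-bisimilar abstraction exists with $\delta<1/2$ and $h>0$. The dwell time in Theorem 1 cannot be removed.

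### C. Lower bounds on the size

**Theorem 5.** *Let $\varepsilon_0=10^{-3}$, $\tau=\log2$ and $N\ge14$. In each case below there is a system satisfying Assumption 1, with $V\le2$, $W\le2n$ and one initial state, such that at every offset in $\Lambda$, every $(1/4,0)$-bisimilar abstraction has at least $2^N$ states.*

*(i) There are $m=2N$ ordered modes, $n=N$, and $K$ is arbitrary.*

*(ii) There are two unordered modes, $n=4N$, and $K$ is arbitrary.*

*(iii) There are two ordered modes, $n=11N$, and $K\le4N$.*

*Proof.* Write $\gamma=10^{-3}$. Let $\sigma$ equal $0$ below $1/2-\gamma$, equal $1$ above $1/2+\gamma$, and be affine in between. Every coordinate will obey $\dot z=-z+R+\lambda$, where the *drive* $R\in[0,1]$ is a Lipschitz nondecreasing function of the state. Assumption 1 then holds on $[-\gamma,1+\gamma]^n$.

Say that $z$ is *settled* at $b\in\{0,1\}$ if $|z-b|\le2\gamma$. In that case $\sigma(z)=b$. A drive equal to $b$ settles $z$ at $b$ within time $t_0=\log(2/\gamma)$ and keeps it settled. The drive $\sigma(z)$ also keeps a settled coordinate settled.

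It suffices to reach $2^N$ different settled patterns at sampling times. They are more than $1/2$ apart, so they need different abstract states.

**(i)** Give coordinate $i$ the drive $0$ if $a\le i$, the drive $1$ if $a\ge m+1-i$, and the drive $\sigma(z_i)$ otherwise. These modes are ordered. Start at zero. For $i=1,\dots,N$ in turn, hold either mode $i$ or mode $m+1-i$ for long enough. This writes an arbitrary bit in coordinate $i$ and preserves the earlier ones.

**(ii)** Let $G$ increment an $N$-bit counter. Encode each bit together with its complement. Then $G$ is given by AND/OR formulas in $2N$ variables, and we extend it to real arguments by using min and max. Define

$$R(e,c,g,z)=\max\{\min(e,g),\ \min(c,\sigma(z)),\ \min(g,\sigma(z))\}.$$

This drive equals $g$ when $(e,c)=(1,0)$, and equals $\sigma(z)$ when $(e,c)=(0,1)$. If $g=\sigma(z)=b\in\{0,1\}$, it equals $b$ for all $e,c\in[0,1]$.

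Take two registers $\zeta,\xi\in\mathbb R^{2N}$, both initialized with the encoding of zero, with drives

$$R\big(e_1,c_1,G_i(\sigma(\xi)),\zeta_i\big)\quad\text{for }\zeta_i,\qquad R\big(e_2,c_2,\sigma(\zeta_i),\xi_i\big)\quad\text{for }\xi_i.$$

Let the two modes be $(e_1,c_1,e_2,c_2)=(1,0,0,1)$ and $(0,1,1,0)$. The first holds $\xi$ and writes $G(\xi)$ into $\zeta$. The second holds $\zeta$ and copies it into $\xi$. Alternating them with long runs visits all $2^N$ counter values.

**(iii)** We generate the four clock signals of (ii) from one input $u\in\{0,1\}$. Add a chain $y_1,\dots,y_{7N}$, where $y_j$ has drive $\sigma(y_{j-1})$ and $y_0=u$. Put $p_i=\sigma(y_{iN})$ and

$$e_1=\min(p_0,p_3),\quad c_1=\max(p_4,p_7),\quad e_2=\min(p_4,p_7),\quad c_2=\max(p_0,p_3).$$

The system is cooperative, and its two modes are ordered.

Let $D=N\log2$. Apply the $8D$-periodic input equal to $1$ on $[0,4D)$ and to $0$ on $[4D,8D)$. Its runs have $4N$ samples, so it is admissible. Initialize $y_j=0$ for $1\le j\le4N$ and $y_j=1$ for $j>4N$.

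Suppose that $y_j$ is settled at $0$ at time $t_1$, and that its drive equals $1$ from a time $t_2\ge t_1$ until the next edge arrives. Then

$$y_j(t)\le1+\gamma-(1-\gamma)e^{-(t-t_1)}\quad(t\ge t_1),$$

$$y_j(t)\ge1-\gamma-e^{-(t-t_2)}\quad(t\ge t_2,\text{ until the next edge}).$$

Hence $\sigma(y_j)=0$ until $t_1+\log2-6\gamma$, and $\sigma(y_j)=1$ from $t_2+\log2+6\gamma$. Falling edges behave symmetrically.

The total timing error along the chain is at most $42\gamma N<D/10$. Successive edges therefore stay more than $t_0$ apart, so each node settles between them and the estimate applies inductively. We conclude that $p_i(t)=u(t-iD)$, except within $D/10$ of an edge.

Measure time in units of $D$, modulo $8$. Then:

- $(e_1,c_1)$ equals $(1,0)$ on $[3.1,3.9]$ and $(0,1)$ outside $[2.9,4.1]$;
- $(e_2,c_2)$ equals $(1,0)$ on $[7.1,7.9]$ and $(0,1)$ outside $[6.9,8.1]$.

Each register is held throughout the other's window. Since $0.8D\ge t_0$, the active register settles at its target during the inner interval. It stays settled during the rest of its window, because its target then equals its value. Each period thus increments the counter. ∎

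Case (i) shows that exponential dependence of the size on $m$ is unavoidable. Case (ii) shows that Theorem 2 needs the order. In case (iii), one and the same system needs $2^{n/11}$ states at a dwell time of $4n/11$ samples. By Theorem 2, for most offsets it needs only $O(n\log n)$ states at a dwell time of order $n\log n$.

## VII. Conclusion

For cooperative flows with an invariant box, slow switching and a typical offset can replace incremental stability in the construction of approximately bisimilar abstractions. Smooth modes need no further structure. A fixed number of ordered modes gives, from a given initial state, an explicit abstraction of size nearly linear in the dimension, which a fixed number of experiments identifies.

Two questions remain. We do not know whether the dwell time in Theorem 2 must grow exponentially with the number of modes, as its size must. We also do not know how far the smoothness in Theorem 1 can be lowered.

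## Appendix

The following comparison principle is classical [11]. We include the proof for Lipschitz fields.

**Lemma 2.** *Let $g$ be Lipschitz and cooperative. If $y,z$ are absolutely continuous, $y(0)\le z(0)$, and $\dot y\le g(y)$ and $\dot z\ge g(z)$ almost everywhere, then $y(t)\le z(t)$ for all $t\ge0$.*

*Proof.* Let $L$ be a Lipschitz constant, and put $s=\sum_i\max\{y_i-z_i,0\}$. If $y_i>z_i$, then $g_i(y)\le g_i(\max(y,z))\le g_i(z)+Ls$. Thus $\dot s\le nLs$ almost everywhere. Since $s(0)=0$, Grönwall's inequality gives $s=0$. ∎

**Lemma 3.** *Let $g$ be Lipschitz, and let $F_\mu$ be the time-$\tau$ map of $g+\mu\mathbf 1$. Let $z^*$ be a sink for $\mu=\lambda$ near which $g$ is $C^1$, and let $E$ be a compact subset of its basin. There are $C\ge1$, $\theta\in(0,1)$ and $h_0>0$ such that*

$$|F_\mu^k(x)-F_\lambda^k(y)|\le C\theta^k|x-y|+C|\mu-\lambda|,\qquad|F_\lambda^k(y)-z^*|\le C\theta^k$$

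*for all $x,y\in E$, $k\ge0$ and $|\mu-\lambda|\le h_0$.*

*Proof.* The spectral radius of $DF_\lambda(z^*)$ is less than one. In a suitable norm $\|\cdot\|$, the map $F_\lambda$ is therefore a $\theta$-contraction on a closed ball $U$ centered at $z^*$. By Grönwall's inequality, $F_\mu(x)$ is Lipschitz in $(x,\mu)$. Hence $F_\mu(U)\subseteq U$ for $\mu$ near $\lambda$, and

$$\|F_\mu(x)-F_\lambda(y)\|\le\theta\|x-y\|+C_1|\mu-\lambda|\qquad(x,y\in U).$$

By compactness, a fixed iterate of $F_\lambda$ maps $E$ into the interior of $U$. The same holds for $F_\mu$ when $\mu$ is near $\lambda$. Use the Lipschitz bound for these first steps, and iterate the displayed inequality afterwards. Equivalence of norms gives both estimates. ∎
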